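# Distributed Networked Multi-task Learning under Common Noise: The Optimal Error for a Given Communication Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-task model of Hong and Garcia, in which groups of nodes fit related linear models to data streams that share a common noise and communicate through messengers. Their main theorem bounds the long-run error of a diffusion approximation by a positive constant. We give a discrete-time scheme that spends $R$ nats per tick between groups and has error at most $(\mathcal U(R)+\epsilon)/t$ for large $t$, where $\mathcal U$ is the value of an explicit finite-dimensional program. We also prove a finite-time lower bound for all interactive protocols. For any number of groups, the bounds match in balanced networks and on an open set of heterogeneous ones. In every other network they match up to an additive $O(\log(1+R))$ in the rate. The scheme also estimates the task precision matrix with error of optimal order.

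## I. Introduction

Data streams collected at different sites are often disturbed by the same source, such as the weather over a sensor field. The sites then have two reasons to cooperate. Their models may be related, and the residuals at one site reveal part of the noise at the others. Since links between sites are slow, it matters how much accuracy a given amount of communication can buy.

Hong and Garcia [1] model both effects, building on single-task learning with common noise [2] and asynchronous multi-task learning (MTL) [3]. Their algorithm, DAMTL, combines fast gradient updates within groups with slow updates of a task precision matrix. Their main result [1, Theorem 3] bounds the limits of a parameter error $\mathbb E[U_t]$ and a precision error $\mathbb E[V_t]$ by positive constants. It concerns a diffusion approximation, assumes bounded iterates, and has no accompanying lower bound.

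Wan and Vlaski [4] have since analyzed decentralized MTL over a learned task graph, with steady-state errors that scale with the stepsize. General two-timescale theory gives $O(1/t)$ rates under monotonicity or contraction conditions [5], [6]. Centralized efficiency is attainable when the noise is independent across nodes [7]. None of these results exploits common noise. Doing so centrally is the problem of seemingly unrelated regressions [8], whose solution needs inner products between the covariates of one node and the residuals of another.

The closest work on this obstacle is in multiterminal estimation. Zhang and Berger [9] and Han and Amari [10] study compressed estimation with two terminals. Hadar et al. [11] find the sharp constant for interactive estimation of a correlation by two parties with unlimited samples. Barnes et al. [12] bound the Fisher information of interactive protocols with independent samples. Our setting has many dependent parties, each with its own parameter, and both samples and bits are limited.

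In this paper, we replace the constant bound on $\mathbb E[U_t]$ by the pair
$$\mathbb E[U_t]\le\frac{\mathcal U(R)+\epsilon}{t}+O\Big(\frac{\log t}{t^{3/2}}\Big),\qquad \mathbb E[U_t]\ge\frac{\mathcal U(R+\Gamma)}{t+t_0}.$$
The first holds for a new residual-sharing scheme (RS-MTL), and the second holds for every protocol. The gap $\Gamma$ is zero in the cases listed in Theorem 2 and logarithmic in $R$ otherwise.

Several tools are borrowed. The scheme combines Berger–Tung coding [18] with Le Cam's one-step estimator [20]. The lower bound uses the van Trees argument [17], the entropy-power method for the Gaussian CEO problem [13]–[15], and an inequality for interactive communication from [16]. The main additional step is a matrix bound that accounts jointly for bits spent on covariates and on residuals, at all groups at once. No result of [1] is used.

Section II presents the model and the scheme. Section III states the guarantees, and Section IV evaluates them in an example. Proofs are in the Appendix.

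## II. Data and Processing Model

### A. Data Model

The $N$ nodes form $q\ge2$ groups $\mathcal G_l$ of sizes $N_l$. At each tick $k$, node $i\in\mathcal G_l$ observes $X_{i,k}\in\mathbb R^{m\times p}$ and
$$y_{i,k}=X_{i,k}w_l^*+z_{i,k},\qquad z_{i,k}=\varepsilon_{i,k}+\Lambda_i\xi_k. \tag{1}$$
The rows of $X_{i,k}$ are $\mathcal N(\nu_i,\Psi_i)$ with $\Psi_i\succ0$. The individual noise is $\varepsilon_{i,k}\sim\mathcal N(0,\sigma_i^2I_m)$ with $\sigma_i>0$, and the common noise is $\xi_k\sim\mathcal N(0,I_m)$. All these vectors are independent, and $\Lambda_i=\mathrm{diag}(\lambda_{i,1},\dots,\lambda_{i,m})$. The parameters $\sigma_i,\Lambda_i,\Psi_i$ are known, while $\nu_i$ need not be.

For each row $a\le m$, define
$$h_{l,a}=\sum_{i\in\mathcal G_l}\frac{\lambda_{i,a}^2}{\sigma_i^2},\qquad P_a=1+\sum_lh_{l,a},\qquad G_{l,a}=\sum_{i\in\mathcal G_l}\frac{\lambda_{i,a}^2}{\sigma_i^4}\Psi_i. \tag{2}$$
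We assume $h_{l,a}>0$, so that every group is exposed to the common noise.

### B. Task Relationship and Communication Model

The matrix $W^*=[w_1^*,\dots,w_q^*]$ has mean $m^*\mathbf 1^\top$ and independent Gaussian rows with covariance $\Sigma\succ0$. We index tasks by groups because nodes of one group share a model, which makes the node-level covariance singular.

As in [1], the unknown $m^*$ is removed by centering. Let the columns of $O\in\mathbb R^{q\times(q-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Set $\Sigma_c=O^\top\Sigma O$ and $\Theta_*=\Sigma_c^{-1}$. We assume $\Sigma_c\succeq\underline sI$ for a known $\underline s>0$.

Communication within a group is unrestricted. Each group has one *messenger*, and the messengers share a broadcast channel and a random seed independent of the data. In a *protocol*, the sender of each bit is determined by the seed and the earlier bits. The bit may also depend on all data of the sender's group. Estimates may depend on the group's data, the seed and the transcript. Logarithms are natural, so one bit costs $\log2$ nats.

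### C. A Rate-Allocation Formulation of MTL

Let $b^0_{l,a}=(1+h_{l,a})^{-1}-P_a^{-1}$ and $J_l^c=m\sum_{i\in\mathcal G_l}\Psi_i/\sigma_i^2-\sum_aG_{l,a}/P_a$. For numbers $0\le b_{l,a}\le b^0_{l,a}$ and matrices $0\prec\Delta_{l,a}\preceq I_p$, put
$$J_l(b,\Delta)=J_l^c-\sum_ab_{l,a}G_{l,a}^{1/2}\Delta_{l,a}G_{l,a}^{1/2},\qquad \Phi(b,\Delta)=\frac12\sum_lN_l\operatorname{tr}J_l(b,\Delta)^{-1}. \tag{3}$$
Then $J_l(b,\Delta)\succeq J_l^0:=J_l(b^0,I)$. This matrix is positive definite because $\lambda_{i,a}^2/\sigma_i^2<1+h_{l,a}$. With centered covariates, $J_l^c$ and $J_l^0$ are the information per tick about $w_l^*$ in the whole network and in group $l$ alone.

The matrix $\Delta_{j,a}$ measures how coarsely group $j$ describes its covariates. A number $\kappa_{j,a}\in(0,1]$ does the same for its residuals. Write
$$r_j=-\frac12\sum_a\log\kappa_{j,a},\qquad \rho_j=-\frac12\sum_a\log\det\Delta_{j,a},\qquad K_{l,a}=\sum_{j\ne l}h_{j,a}\kappa_{j,a},$$
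$$\eta_a(S)=\sum_{j\in S}h_{j,a}(1-\kappa_{j,a}),\qquad \phi_a(K)=\frac{K}{P_a(P_a-K)}. \tag{4}$$
We define
$$\mathcal U(R)=\min_{\kappa,\Delta,(R_j)}\Big\{\Phi(b,\Delta):\ b_{l,a}=\phi_a(K_{l,a}),\ \sum_j(R_j+\rho_j)\le R\Big\}, \tag{5}$$
where the minimum is subject to
$$\sum_{j\in S}(R_j-r_j)\ge\frac12\sum_a\log\Big(1+\frac{\eta_a(S)}{1+h_{l,a}+\eta_a(S^c\setminus\{l\})}\Big) \tag{6}$$
for every group $l$ and every set of groups $S\not\ni l$. The feasible sets are compact and nested. Hence $\mathcal U$ is nonincreasing and right-continuous.

### D. A Distributed Approach to Attain (5)

*1) At local learner.* Each node replaces its sample $k+1$ by $\sqrt{k/(k+1)}$ times the difference between that sample and the mean of its first $k$ samples. This Helmert transform produces independent samples from (1) with $\nu_i=0$, and we keep the same notation for them.

After $p+4$ initial samples, data are processed in blocks of $n$ ticks. We stack the rows of a block and index them by $\alpha=(k,a)$. Before each block, messenger $l$ computes a pilot $\tilde w_l$ by least squares from the first row of each of its own earlier samples. The nodes form the residuals $\tilde z_i=y_i-X_i\tilde w_l$, and the group adds up $\sum_iX_i^\top\tilde z_i/\sigma_i^2$ and
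$$\tilde s_{l,\alpha}=\sum_{i\in\mathcal G_l}\frac{\lambda_{i,a}}{\sigma_i^2}\tilde z_{i,\alpha},\qquad g_{l,\alpha}=\sum_{i\in\mathcal G_l}\frac{\lambda_{i,a}}{\sigma_i^2}x_{i,\alpha}. \tag{7}$$
Here $x_{i,\alpha}^\top$ is a row of $X_i$. Let $g_l$ be the matrix with rows $g_{l,\alpha}^\top$, and let $P$ be diagonal with entry $P_a$ at $\alpha$.

*2) At messenger (parameter estimation).* Messenger $l$ broadcasts compressed versions of $\tilde s_l$ and $g_l$, using the codes of Appendix B with a fresh seed. All messengers obtain a bounded approximation $\hat g_l$ of $g_l$. Messenger $l$ decodes a bounded estimate $\psi_l$ of the common noise from $\tilde s_l$ and the residual messages. Define
$$F_l=\sum_{i\in\mathcal G_l}\frac{X_i^\top\tilde z_i}{\sigma_i^2}-(g_l-\hat g_l)^\top\psi_l-\sum_{j=1}^q\hat g_l^\top P^{-1}\tilde s_j. \tag{8}$$
After $c$ blocks, the estimate is
$$\hat w_l=\frac1c\sum_{v=1}^c\big(\tilde w_{l,v}+A_l^{-1}F_{l,v}\big), \tag{9}$$
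where $A_l$ is a fixed matrix defined in Appendix B. The $j$th term of the last sum in (8) is known to messenger $j$. Only its running total is needed, so it can be sent rarely.

*3) At messenger (task relationship estimation).* From the matrix $\check W$ of broadcast models, each messenger computes
$$\Theta_l=f(O^\top\check W^\top\check WO/p),\qquad f(x)=1/\max(x,\underline s),$$
where $f$ acts on eigenvalues.

**Algorithm 1: RS-MTL at messenger $j$**

1. *Fast loop, after every block.* Broadcast the descriptions of $\tilde s_j$ and $g_j$. Decode $\psi_j$. For each $l$, add $\hat g_l^\top P^{-1}\tilde s_j$ to a total $T_{jl}$.
2. *Slow loop, after blocks $c=1,4,9,\dots$* Broadcast each $T_{jl}$, clipped entrywise to $[-c^2,c^2]$ and rounded to integers.
3. Evaluate (9) with the received totals and pass the result to the group.
4. Broadcast that result, clipped to $[-c,c]$ and rounded to multiples of $1/c$. Update $\Theta_j$.

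## III. Convergence Analysis

Let $w_{i,t}$ and $\Theta_{l,t}$ be the estimates held at tick $t$. Following [1], the *regularity* and *consistency* measures are
$$U_t=\frac12\sum_l\sum_{i\in\mathcal G_l}\|w_{i,t}-w_l^*\|^2,\qquad V_t=\frac1{2q}\sum_l\|\Theta_{l,t}-\Theta_*\|_F^2. \tag{10}$$

### A. Preliminary

A network is *balanced* if $N_l,h_{l,a},G_{l,a},J_l^c$ do not depend on $l$, in which case we drop that index. Nodes within a group may still differ. For such a network, consider the following program in $\kappa\in(0,1]^m$:
$$\begin{aligned}\min\ &\frac N2\operatorname{tr}\Big(J^c-\sum_a\phi_a\big((q-1)h_a\kappa_a\big)G_a\Big)^{-1}\\ \text{s.t. }&\frac q2\sum_a\Big[\log\frac1{\kappa_a}+\frac1{q-1}\log\Big(1+\frac{(q-1)h_a(1-\kappa_a)}{1+h_a}\Big)\Big]\le R.\end{aligned} \tag{11}$$
For a general network, define
$$\chi=\max_a\frac{\max_lh_{l,a}}{1+\min_lh_{l,a}},\qquad \Gamma=m\log\Big(1+\frac{2\chi R}m\Big),\qquad t_0=\max_l\frac{(\Sigma^{-1})_{ll}}{\lambda_{\min}(J_l^0)}. \tag{12}$$

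### B. Regularity

The first result bounds the error of the discrete-time scheme in an arbitrary network.

**Theorem 1.** *For every $R\ge0$ and $\epsilon>0$, the codes in RS-MTL can be chosen so that, at every tick $t$ after the first slow exchange, at most $Rt+C\sqrt t\log t$ nats have been sent and*
$$\mathbb E[U_t\mid W^*]\le\frac{\mathcal U(R)+\epsilon}t+\frac{C\log t}{t^{3/2}}.$$
*The constant $C$ does not depend on $t$, $W^*$ or the $\nu_i$. The conclusion persists under data-independent message delays of $O(\sqrt t)$ ticks.*

*Proof.* See Appendix B. ∎

No boundedness of the iterates is assumed. The next result limits every other method, including DAMTL with finite-precision messages.

**Theorem 2.** *Let all $\nu_i=0$ and $t\ge1$. Every protocol that sends at most $Rt$ nats by tick $t$, even one that knows $m^*$ and $\Sigma$, satisfies*
$$\mathbb E[U_t]\ge\frac{\mathcal U(R+\Gamma)}{t+t_0}.$$
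*Moreover, $\Gamma$ can be replaced by $0$ in each of the following cases.*

*(a) The network is balanced. Then $\mathcal U(R)$ is the value of (11).*

*(b) $q\ge3$, and the parameters $(\sigma_i,\Lambda_i,\Psi_i)_i$ and $R$ are sufficiently close to those of a balanced instance in which every solution of (11) has all $\kappa_a<1$. For $m=1$, every balanced instance with positive rate qualifies.*

*(c) $q=2$.*

*Proof.* See Appendix C. ∎

The task covariance enters this bound only through the shift $t_0$. The leading constant is governed by the common noise and the rate. The gap $\Gamma$ depends on the network only through $m$ and the imbalance $\chi$.

### C. Consistency

The following result concerns the outer problem. It follows from Theorem 1 by standard arguments.

**Theorem 3.** *RS-MTL satisfies, for a constant $C'$ independent of $t$,*
$$\sqrt{\mathbb E[V_t]}\le\sqrt{\mathcal V}+\frac{C'}{\sqrt t},\qquad \mathcal V=\frac{(\operatorname{tr}\Sigma_c)^2+\operatorname{tr}\Sigma_c^2}{2p\,\underline s^4}.$$
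*If the spectrum of $\Sigma_c$ lies in $[\underline s,4\underline s]$, then $\mathcal V\le8q^2/(p\underline s^2)$. For $p\ge q^2$, every estimator has $\mathbb E[V_t]\ge c_0q^2/(p\underline s^2)$ for some such $\Sigma_c$, where $c_0>0$ is absolute.*

*Proof.* See Appendix D. ∎

The floor arises because $W^*$ has only $p$ rows, so no stepsize can remove it. The bound in [1] can be made smaller by shrinking the outer stepsize, but its derivation omits the initial error $V_0$.

### D. Two Time-scale Systems

We now combine these results in the long run. For $\nu_i=0$, let $\mathcal U^\star(R)$ be the infimum of $\limsup_t t\,\mathbb E[U_t]$ over all protocols that send at most $Rt+o(t)$ nats by tick $t$.

**Theorem 4.** *In every network, $\mathcal U^\star(0)=\mathcal U(0)$, and for $R>0$,*
$$\mathcal U(R+\Gamma)\le\mathcal U^\star(R)\le\min\Big\{\mathcal U(R),\ \Big(1+\frac\Gamma R\Big)\mathcal U(R+\Gamma)\Big\}.$$
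*In cases (a)–(c) of Theorem 2, $\mathcal U^\star(R)=\mathcal U(R)$. The upper bounds are approached by schemes that also satisfy $\limsup_t\mathbb E[V_t]\le\mathcal V$.*

*Proof.* See Appendix E. ∎

The optimal constant is thus always known within the factor $1+\Gamma/R$. This factor is at most $1+2\chi$ and tends to $1$ as $R$ grows. A network that sends $o(t)$ bits between groups does no better, to first order, than isolated groups. In a balanced network it is optimal to describe only residuals, and further interaction gains nothing.

## IV. Numerical Illustration

Take $q$ single-node groups with $m=1$, $\Psi_i=I$, $\sigma_i=\sigma$ and $\Lambda_i=\lambda$. Let $h=\lambda^2/\sigma^2$. Substituting $y=(q-1)(1-\kappa)$ in (11) gives the exact tradeoff
$$\frac{2\,\mathcal U^\star(R)}{qp}=\sigma^2+\frac{\lambda^2}{1+hy},\qquad R=\frac q2\log\frac{q-1}{q-1-y}+\frac q{2(q-1)}\log\Big(1+\frac{hy}{1+h}\Big).$$
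The first quantity is an effective noise variance. The table evaluates these formulas for $q=10$, $\sigma=1$ and $\lambda=3$.

| Bits per tick, whole network | 0 | 0.37 | 1.36 | 3.97 | 9.41 | $\infty$ |
|---|---|---|---|---|---|---|
| Effective variance | 10 | 3.77 | 1.90 | 1.32 | 1.16 | 1.11 |

For $0<y\le(q-1)/2$, the rate is at most $3y$ and the effective variance is at most $\sigma^2(1+1/y)$. These bounds hold for all $p$ and $\lambda$. The gain over isolated learning at a fixed positive rate is therefore unbounded as $\lambda$ grows.

## V. Conclusion

We have replaced the constant long-run bound on the parameter error in [1] by a $1/t$ bound, and have determined its best constant either exactly or up to a logarithmic term in the rate. Closing that gap for all networks remains open.

The scheme has costs. It needs Gaussian data with known covariances, sampled at every tick, and it discloses residual information. Its codes are not claimed to be computationally efficient, and the constant $C$ in Theorem 1 is not explicit.

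## VI. Appendix

### A. Preliminary

We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information. Let $\mathsf N(Y|Z)=e^{2\mathsf h(Y|Z)}/(2\pi e)$. We use the following published facts.

* **Entropy power inequality (EPI)** [18]. If scalars $Y_j$ are independent given $Z$, then $\mathsf N(\sum_jY_j|Z)\ge\sum_j\mathsf N(Y_j|Z)$.
* **Gaussian quantization** [18]. For $\delta\in(0,1]$, $\epsilon>0$ and all large $n$, a $\mathcal N(0,I_n)$ vector can be described by $n(\frac12\log\frac1\delta+\epsilon)$ nats with mean squared error at most $n(\delta+\epsilon)$.
* **Slepian–Wolf coding** [18]. Hash i.i.d. copies of discrete sources $u_j$ independently at random, at rates $R_j$. If $\sum_{j\in S}R_j>\mathsf H(u_S|u_{S^c},Z)$ for all nonempty $S$, a decoder with side information $Z$ recovers all sources with probability tending to one.
* **Functional representation** [19]. If $\mathsf I=\mathsf I(Y;u)<\infty$, then $u$ can be realized as a function of $Y$ and an independent seed $\omega$ with $\mathsf H(u|\omega)\le\mathsf I+\log(1+\mathsf I)+O(1)$.

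Throughout, $\nu_i=0$. Let $X^l$ and $z^l$ collect the covariates and noises of group $l$, and put $D_l=(X^l,z^l)$. Define $s_l$ as in (7), with $z$ in place of $\tilde z$. Given $\xi$, the $s_{l,\alpha}$ are independent $\mathcal N(h_{l,a}\xi_\alpha,h_{l,a})$ variables, and $s_l$ is sufficient for $\xi$ in $z^l$. Hence
$$\xi^c:=\mathbb E[\xi|z]=P^{-1}\sum_js_j,$$
and $\xi-\xi^c\sim\mathcal N(0,P^{-1})$ is independent of the data. Also $\operatorname{Var}(\xi^c_\alpha|z^l)=b^0_{l,a}$.

By the Sherman–Morrison formula, the score of the full data for $w_l^*$ is
$$S_l=\sum_{i\in\mathcal G_l}X_i^\top z_i/\sigma_i^2-g_l^\top\xi^c. \tag{13}$$
Its covariance is $J_l^c$ per tick.

### B. Proof of Theorem 1

Fix a solution of (5) and a small $\epsilon'>0$.

*1) Residual code.* Let $u_{j,\alpha}$ be $s_{j,\alpha}$ plus independent Gaussian noise of variance $h_{j,a}\kappa_{j,a}/(1-\kappa_{j,a})$. Set $u_{j,\alpha}=0$ if $\kappa_{j,a}=1$. This variable adds $h_{j,a}(1-\kappa_{j,a})$ to the posterior precision of $\xi_\alpha$. Therefore $\psi_l^\circ=\mathbb E[\xi^c|z^l,u]$ is linear in $(s_l,(u_j)_{j\ne l})$, and
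$$\mathbb E(\xi^c_\alpha-\psi^\circ_{l,\alpha})^2=(P_a-K_{l,a})^{-1}-P_a^{-1}=b_{l,a}.$$

**Lemma 1.** *For arbitrarily large $n$, the $u_j$ can be realized from the $s_j$ and a seed so that the following holds. Messenger $j$ sends at most $n(R_j+\epsilon')$ nats, computed from $s_j$ and the seed. Each messenger $l$ computes a bounded $\psi_l$ from the messages, the seed and $s_l$, with $\mathbb E(\psi_{l,\alpha}-\psi^\circ_{l,\alpha})^2\le\epsilon'$ for all $\alpha$.*

*Proof.* Apply functional representation to $n_0$ ticks of each pair $(s_j,u_j)$, with independent seeds $\omega_j$. Let $Z$ consist of $s_l$ and some $u_i$ with $i\ne j$. Then $Z$ is independent of $\omega_j$, and $Z-s_j-u_j$ is a Markov chain. Thus
$$\mathsf H(u_j|\omega_j,Z)=\mathsf H(u_j|\omega_j)-\mathsf I(u_j,\omega_j;Z)\le\mathsf I(s_j;u_j|Z)+O(\log n_0).$$
For $Z=(s_l,u_{S^c\setminus\{l\}})$, the chain rule gives
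$$\mathsf H(u_S|\omega,Z)\le\mathsf I(s_S;u_S|Z)+O(\log n_0)=\mathsf I(\xi;u_S|Z)+n_0\sum_{j\in S}r_j+O(\log n_0).$$
Here $\mathsf I(\xi;u_S|Z)/n_0$ is the right side of (6). For large $n_0$, the rates $R_j+\epsilon'/2$ therefore meet the Slepian–Wolf conditions at every receiver.

Concatenate many such segments and include the random hashes in the seed. By a union bound, all receivers recover the $u_j$ with probability tending to one. Let $\psi_l$ be the linear estimate formed from the decoded values, clipped entrywise. Choose first a large clipping level and then a small enough failure probability. ∎

*2) Covariate code.* Whiten $g_{l,\alpha}\sim\mathcal N(0,G_{l,a})$ and pass to an eigenbasis of $\Delta_{l,a}$. For each coordinate, multiply its $n$ values by independent shared random signs. Quantize the result with $\delta$ equal to the corresponding eigenvalue.

Let $\hat g_l$ be the conditional mean of $g_l$ given the indices and signs, and put $\tilde g_l=g_l-\hat g_l$. The signed sequences are independent of the signs, so distinct rows of $\tilde g_l$ are uncorrelated. Moreover,
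$$\frac1n\sum_k\operatorname{Cov}(\tilde g_{l,(k,a)})\preceq G_{l,a}^{1/2}(\Delta_{l,a}+\epsilon'I)G_{l,a}^{1/2}.$$

A block costs $n(R+O(\epsilon'))$ nats. If $R>0$, skipping an $O(\epsilon'/R)$ fraction of the ticks restores the rate $R$. If $R=0$, no description is sent. The slow loop adds $O(\sqrt t\log t)$ nats.

*3) One block with exact pilots.* Suppose $\tilde w_j=w_j^*$ for all $j$. Then $F_l=S_l+\tilde g_l^\top(\xi^c-\psi_l)$. It has mean zero, since $\tilde g_l$ is centered and independent of $(z,u,\psi_l)$. Under this law, define
$$A_l=\mathbb E[F_lS_l^\top],\qquad \Xi_l=\mathbb E[F_lF_l^\top].$$
For $j\ne l$ we have $\mathbb E[F_lS_j^\top]=0$, because $S_j$ is linear in the centered matrix $X^j$ and $F_l$ does not involve $X^j$.

Put $\zeta=\tilde g_l^\top(\xi^c-\psi_l^\circ)$ and
$$F^\circ=S_l+\zeta=\Big(\sum_iX_i^\top z_i/\sigma_i^2-\tilde g_l^\top\psi_l^\circ\Big)-\hat g_l^\top\xi^c.$$
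The bracket is orthogonal to $\zeta$ because $\mathbb E[\xi^c-\psi_l^\circ|X^l,\hat g_l,z^l,u]=0$. The last term is orthogonal to $\zeta$ because $\mathbb E[\tilde g_l|\hat g_l,z,u]=0$. Hence
$$\mathbb E[F^\circ S_l^\top]=\mathbb E[F^\circ F^{\circ\top}]=nJ_l^c-\mathbb E[\zeta\zeta^\top]\succeq n\big(J_l(b,\Delta)-O(\epsilon')I\big).$$
Since the rows of $\tilde g_l$ are uncorrelated, Lemma 1 gives $\mathbb E\|F_l-F^\circ\|^2=O(n\epsilon')$. By Cauchy–Schwarz, $A_l$ and $\Xi_l$ are within $O(n\sqrt{\epsilon'})$ of $\mathbb E[F^\circ F^{\circ\top}]$. So $A_l$ is invertible, and
$$n\operatorname{tr}(A_l^{-1}\Xi_lA_l^{-\top})\le\operatorname{tr}J_l(b,\Delta)^{-1}+O(\sqrt{\epsilon'}), \tag{14}$$
with constants independent of $n$. We now fix the codes, and later constants may depend on them.

*4) Inexact pilots.* Let $e=(w_j^*-\tilde w_j)_j$. Given the past, $(X,\tilde z)$ follows (1) with parameter $e$. Its likelihood ratio against $e=0$ is $L_e=\exp(\sum_je_j^\top S_j-e^\top\mathcal He/2)$, where the entries of $S_j$ and $\mathcal H$ are quadratic forms in Gaussian variables.

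These forms have finite exponential moments near zero. Thus $\|L_e-1-\sum_je_j^\top S_j\|_{L^2}\le C\|e\|^2$ for small $e$. It follows that
$$\|\mathbb E_eF_l-A_le_l\|\le C\|e\|^2,\qquad \|\mathbb E_e[F_lF_l^\top]-\Xi_l\|\le C(\|e\|+\|e\|^2). \tag{15}$$
Since $\hat g_l$ and $\psi_l$ are bounded, each term of (8) has $L^4$ norm at most $C(1+\|e\|)$. This extends (15) to all $e$.

For least squares with $n'$ Gaussian samples, the normalized squared error is a ratio $\chi^2_p/\chi^2_{n'-p+1}$ of independent chi-square variables. The pilot error $e_v$ of block $v$ therefore satisfies $\mathbb E\|e_v\|^4\le C/v^2$, uniformly in $W^*$.

*5) Averaging.* The error of (9) is $c^{-1}\sum_v(A_l^{-1}F_{l,v}-e_{l,v})$. By (15), its predictable part has $L^2$ norm $O(\log(1+c)/c)$. Its martingale part has second moment at most
$$c^{-1}\operatorname{tr}(A_l^{-1}\Xi_lA_l^{-\top})+O(c^{-3/2}).$$
Since $\mathbb E\|T_{jl}\|^4=O(c^4)$, clipping and rounding change $T_{jl}$ by $O(1)$ in $L^2$. They change (9) by $O(1/c)$.

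At tick $t$, the latest completed exchange misses only $O(\sqrt t)$ ticks. This remains true with the stated delays, because the fast messages never depend on received ones. Multiply by $N_l/2$, sum over $l$, apply (14), and take $\epsilon'$ small. ∎

### C. Proof of Theorem 2

Let $K^0_{l,a}=\sum_{j\ne l}h_{j,a}$, so that $b^0_{l,a}=\phi_a(K^0_{l,a})$. Define
$$c_l=\frac12\sum_a\log\frac{b^0_{l,a}K_{l,a}}{b_{l,a}K^0_{l,a}}.$$
When $b_{l,a}=\phi_a(K_{l,a})$ for all $a$, the number $c_l$ equals the right side of (6) for $S=\{l\}^c$.

**Lemma 2.** *For every protocol in Theorem 2, there exist $\kappa_{j,a}\in(0,1]$, $0\prec\Delta_{l,a}\preceq I$ and $b$ such that $\mathbb E[U_t]\ge\Phi(b,\Delta)/(t+t_0)$ and*
$$\phi_a(K_{l,a})\le b_{l,a}\le b^0_{l,a}, \tag{16}$$
$$\sum_j(r_j+\rho_j)\le R, \tag{17}$$
$$\sum_j(r_j+\rho_j)+\frac1{q-1}\sum_lc_l\le R. \tag{18}$$

*Proof.* Let $\Pi$ be the transcript, padded to a fixed length, and let $\mathcal F_l=(z^l,\Pi)$. Order the $tm$ indices $\alpha$ arbitrarily. All entropies, conditional moments and independence statements below are also conditional on $W^*$ and the seed.

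The indicator of $\{\Pi=\pi\}$ is a product of functions of the separate $D_j$. This has two consequences.

* (P1) Given $(\xi,\Pi)$, the $D_j$ are independent.
* (P2) Given $\mathcal F_l$, the matrix $X^l$ is independent of $\xi$ and $D_{-l}=(D_j)_{j\ne l}$.

All differential entropies below are finite, since $\Pi$ takes finitely many values.

*Step 1: residuals.* Define
$$\beta_{l,\alpha}=\mathsf N(\xi^c_\alpha|\mathcal F_l,\xi^c_{>\alpha})\le b^0_{l,a},\qquad \kappa_{j,\alpha}=\mathsf N(s_{j,\alpha}|\xi,\Pi,s_{j,>\alpha})/h_{j,a}\le1.$$
Put $K_{l,\alpha}=\sum_{j\ne l}h_{j,a}\kappa_{j,\alpha}$. Conditioning further on all $s_{j,>\alpha}$ and applying (P1) and the EPI gives
$$\mathsf N(\xi^c_\alpha|\xi,\mathcal F_l,\xi^c_{>\alpha})\ge K_{l,\alpha}/P_a^2. \tag{19}$$
Since $\xi_\alpha-\xi_\alpha^c$ is independent of the data, the chain rule and the EPI bound the left side by
$$\mathsf N(\xi^c_\alpha|\xi_\alpha,\mathcal F_l,\xi^c_{>\alpha})=\frac{\beta_{l,\alpha}/P_a}{\mathsf N(\xi_\alpha|\mathcal F_l,\xi^c_{>\alpha})}\le\frac{\beta_{l,\alpha}}{1+P_a\beta_{l,\alpha}}.$$
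Rearranging yields $\beta_{l,\alpha}\ge\phi_a(K_{l,\alpha})$.

Let $b_{l,a}$ and $\kappa_{j,a}$ be the geometric means over $k$ of $\beta_{l,(k,a)}$ and $\kappa_{j,(k,a)}$. Geometric means are superadditive, so that of $K_{l,(k,a)}$ is at least $K_{l,a}$. The function $x\mapsto\log\phi_a(e^x)$ is increasing and convex. Jensen's inequality now gives (16).

*Step 2: covariates.* Fix $l$ and let $B=\operatorname{Cov}(\xi^c|\mathcal F_l)$. By (13) and (P2),
$$\operatorname{Cov}(S_l|D_l,\Pi)=g_l^\top Bg_l.$$
Put $\gamma_\alpha=G_{l,a}^{-1/2}g_{l,\alpha}$ and
$$\tau_\alpha=\mathbb E[\operatorname{Var}(\xi^c_\alpha|\mathcal F_l,\xi^c_{>\alpha})|\mathcal F_l],\qquad C_\alpha=\mathbb E[\operatorname{Cov}(\gamma_\alpha|\mathcal F_l,\gamma_{<\alpha})|\mathcal F_l].$$

For $x\ne0$ in $\mathbb R^p$, factor $\mathbb E[g_lxx^\top g_l^\top|\mathcal F_l]=LL^\top$ with $L$ lower triangular. Factor $B=TT^\top$ with $T$ upper triangular. Then $L^\top T$ is upper triangular, so
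$$\mathbb E[x^\top g_l^\top Bg_lx|\mathcal F_l]=\|L^\top T\|_F^2\ge\sum_\alpha L_{\alpha\alpha}^2T_{\alpha\alpha}^2.$$
Here $L_{\alpha\alpha}^2$ is the error of linear prediction of $(g_lx)_\alpha$ from earlier entries. Likewise, $T_{\alpha\alpha}^2$ is the error of affine prediction of $\xi^c_\alpha$ from later entries. They are therefore at least $x^\top G_{l,a}^{1/2}C_\alpha G_{l,a}^{1/2}x$ and $\tau_\alpha$, respectively.

Let $M_a=(tb_{l,a})^{-1}\sum_k\mathbb E[\tau_{(k,a)}C_{(k,a)}]$. Obtain $\Delta_{l,a}$ from $M_a$ by capping its eigenvalues at one. We have shown that
$$\mathbb E\operatorname{Cov}(S_l|D_l,\Pi)\succeq t\sum_ab_{l,a}G_{l,a}^{1/2}\Delta_{l,a}G_{l,a}^{1/2}. \tag{20}$$

Let the columns of $Q$ be orthonormal eigenvectors of $M_a$ for the eigenvalues below one. The matrix $Q$ is deterministic. Since Gaussians maximize entropy at a given covariance, $\mathbb E\log\tau_\alpha\ge\log\beta_{l,\alpha}$ and
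$$\mathbb E\log\det(Q^\top C_\alpha Q)\ge-2\,\mathsf I(Q^\top\gamma_\alpha;\mathcal F_l,\gamma_{<\alpha})\ge-2\,\mathsf I(\gamma_\alpha;\Pi|z^l,\gamma_{<\alpha}).$$
Concavity of $\log\det$ and the definition of $b_{l,a}$ give
$$\log\det\Delta_{l,a}=\log\det(Q^\top M_aQ)\ge-\frac2t\sum_k\mathsf I(\gamma_{(k,a)};\Pi|z^l,\gamma_{<(k,a)}).$$
Summing over $a$ yields $t\rho_l\le\mathsf I(X^l;\Pi|z^l)$.

*Step 3: rates.* By definition, $\mathsf I(s_j;\Pi|\xi)=tr_j$. Since $X^j$ is independent of $(\xi,z^j)$,
$$\mathsf I(D_j;\Pi|\xi)=\mathsf I(z^j;\Pi|\xi)+\mathsf I(X^j;\Pi,\xi|z^j)\ge t(r_j+\rho_j).$$
The $D_j$ are independent given $\xi$. Hence $Rt\ge\mathsf H(\Pi)\ge\sum_j\mathsf I(D_j;\Pi|\xi)$, which proves (17). The same independence properties give
$$\mathsf H(\Pi|D_l)\ge\mathsf I(\xi,D_{-l};\Pi|z^l)\ge\mathsf I(\xi;\Pi|z^l)+t\sum_{j\ne l}(r_j+\rho_j).$$
Next, $\mathsf I(\xi;\Pi|\xi^c,z^l)=0$. Together with (19), this gives
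$$\mathsf I(\xi;\Pi|z^l)=\mathsf I(\xi^c;\Pi|z^l)-\mathsf I(\xi^c;\Pi|\xi,z^l)\ge\frac12\sum_\alpha\Big(\log\frac{b^0_{l,a}}{\beta_{l,\alpha}}-\log\frac{K^0_{l,a}}{K_{l,\alpha}}\Big)\ge tc_l.$$
Given the earlier bits, each bit is determined by the data of its sender. It therefore contributes at most $(q-1)\log2$ to $\sum_l\mathsf H(\Pi|D_l)$. This sum is thus at most $(q-1)Rt$, which proves (18).

*Step 4: risk.* Let $\bar w_l$ be the prior mean of $w_l^*$ given the other columns. The posterior of $w_l^*$ given those columns and all data is Gaussian. The gradient of its log-density is
$$Y=S_l-(\Sigma^{-1})_{ll}(w_l^*-\bar w_l).$$
So $\mathbb E[(w_{i,t}-w_l^*)Y^\top]=I$ for $i\in\mathcal G_l$, provided the risk is finite. This identity remains true when $Y$ is replaced by $\bar Y=\mathbb E[Y|D_l,\Pi]$.

The score has mean zero given $W^*$. By (20),
$$\mathbb E[\bar Y\bar Y^\top]\preceq tJ_l(b,\Delta)+(\Sigma^{-1})_{ll}I\preceq(t+t_0)J_l(b,\Delta).$$
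The matrix Cauchy–Schwarz inequality gives $\mathbb E\|w_{i,t}-w_l^*\|^2\ge\operatorname{tr}J_l(b,\Delta)^{-1}/(t+t_0)$. Summing over nodes proves the lemma. ∎

It remains to compare the point given by Lemma 2 with (5).

*General networks.* Lowering $b_{l,a}$ to $\phi_a(K_{l,a})$ does not increase $\Phi$. Let $d_a=1+\min_lh_{l,a}$ and $\eta_a=\eta_a(\{1,\dots,q\})$. The denominator in (6) is at least $d_a$ and at least $\eta_a-\eta_a(S)$, so it is at least their average.

By $\frac12\log(1+2x)\le\log(1+x)$ and convexity, the $a$th term on the right of (6) is at most
$$\log\frac{d_a+\eta_a}{d_a+\eta_a-\eta_a(S)}\le\frac{\eta_a(S)}{\eta_a}\log\Big(1+\frac{\eta_a}{d_a}\Big).$$
Terms with $\eta_a=0$ are read as zero. Thus (6) holds for
$$R_j=r_j+\sum_a\frac{\eta_a(\{j\})}{\eta_a}\log\Big(1+\frac{\eta_a}{d_a}\Big).$$
From $1-\kappa\le-\log\kappa$ and (17), we get $\sum_a\eta_a/d_a\le2\chi R$. Jensen's inequality gives $\sum_j(R_j+\rho_j)\le R+\Gamma$. Hence $\Phi(b,\Delta)\ge\mathcal U(R+\Gamma)$.

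*Case (a).* Take any point satisfying (16) and (18). Let $\bar\kappa_a,\bar b_a,\delta_a$ be the geometric means over groups of $\kappa_{l,a}$, $b_{l,a}$ and $\det\Delta_{l,a}$. By the AM–GM inequality, the geometric mean of the $K_{l,a}$ is at least $K_a^0\bar\kappa_a$. As in Step 1, $\bar b_a\ge\phi_a(K_a^0\bar\kappa_a)$. Also, (18) implies
$$\frac q2\sum_a\Big[\frac{q-2}{q-1}\log\frac1{\delta_a\bar\kappa_a}+\frac1{q-1}\log\frac{b_a^0}{\delta_a\bar b_a}\Big]\le R. \tag{21}$$

Define $\kappa_a'\in(0,1]$ by $\phi_a(K_a^0\kappa_a')=\delta_a\bar b_a$. We have $\phi_a(\delta K)\le\delta\phi_a(K)$ for $\delta\le1$, strictly if $\delta<1$. Hence $\kappa_a'\ge\delta_a\bar\kappa_a$. Replacing $\delta_a\bar\kappa_a$ by $\kappa'_a$ in (21) gives exactly the constraint of (11), so $\kappa'$ is feasible there.

Since $\Delta_{l,a}\succeq(\det\Delta_{l,a})I$, we have $q^{-1}\sum_lb_{l,a}\Delta_{l,a}\succeq\delta_a\bar b_aI$. By convexity and monotonicity of $J\mapsto\operatorname{tr}J^{-1}$, the value $\Phi(b,\Delta)$ is at least the objective of (11) at $\kappa'$.

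Conversely, a feasible point of (11) gives one of (5), with $\Delta=I$ and each $R_j$ equal to $1/q$ of its cost. Indeed, (6) is then an equality for $|S|=0$ and $|S|=q-1$, and its right side is convex in $|S|$. Finally, every feasible point of (5) satisfies (16) and (18), as one sees by summing (6) over the sets $\{l\}^c$. So (5) and (11) have the same value, and $\Phi(b,\Delta)\ge\mathcal U(R)$.

*Case (b).* Call the minimization of $\Phi$ under (16) and (18) the relaxed program. It suffices to show that its minimizers are feasible for (5) near the given balanced instance.

We have $c_l\ge-\frac1{q-1}\sum_{j\ne l}r_j-C$, uniformly near that instance. Since $q\ge3$, (18) confines the feasible points to a common compact set. Every minimizer meets (18) with equality, since otherwise shrinking $\Delta$ would lower $\Phi$.

At the balanced instance, the point $\kappa'$ built from a minimizer in case (a) is again a minimizer. All cost inequalities in that argument are therefore equalities. Equality in AM–GM makes $\kappa_{j,a}$ independent of $j$. The equality $\kappa_a'=\delta_a\bar\kappa_a$ forces $\delta_a=1$. Thus $\kappa$ is a solution of (11), and all its entries are below one.

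Slightly increasing such a solution gives a point that is feasible at all nearby instances. Hence, along any sequence of instances tending to the balanced one, limit points of minimizers are minimizers of the limit. Minimizers at nearby instances are therefore close to symmetric points with all $\kappa_a<1$.

Suppose that one of them has $b_{l,a}>\phi_a(K_{l,a})$. Write $x_j=h_{j,a}\kappa_{j,a}$. Add a small $\theta>0$ to each $x_j$ with $j\ne l$, and subtract $(q-2)\theta$ from $x_l$. Among the $K_{j,a}$, only $K_{l,a}$ changes, so (16) is preserved. The derivative of the left side of (18) is
$$\frac12\Big(\frac{q-2}{x_l}-\sum_{j\ne l}\frac1{x_j}+\frac1{K_{l,a}}\Big).$$
At a symmetric point this equals $-(q-2)/(2(q-1)x_l)$, so it is negative nearby. We obtain a minimizer with slack in (18), which is a contradiction. Hence $b_{l,a}=\phi_a(K_{l,a})$ for all $l$ and $a$.

Now let $(R_j)$ be the unique solution of the $q$ equations $\sum_{j\ne l}(R_j-r_j)=c_l$. By (18), it meets the budget in (5). At the symmetric points, the constraints (6) with $1\le|S|\le q-2$ hold strictly, by strict convexity. They therefore hold nearby, and the minimizer is feasible for (5).

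*Case (c).* For $q=2$, the $\kappa_{j,a}$ cancel from (18). Increase them until $b_{l,a}=\phi_a(K_{l,a})$, which (16) permits. Then $R_j=r_j+c_l$, with $l\ne j$, is feasible for (5). ∎

### D. Proof of Theorem 3

For symmetric matrices and a Lipschitz function $\varphi$, expansion in the two eigenbases gives
$$\|\varphi(A)-\varphi(B)\|_F\le\operatorname{Lip}(\varphi)\|A-B\|_F.$$
Apply this to $\varphi(x)=f(x^2)$ and to matrices of the form $\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. It shows that $Y\mapsto f(Y^\top Y)$ is Lipschitz.

Theorem 1 and the Gaussian tails of $W^*$ give $\mathbb E\|\check W-W^*\|_F^2=O(1/t)$. With $Y_*=W^*O/\sqrt p$, it follows that $\mathbb E\|\Theta_{l,t}-f(Y_*^\top Y_*)\|_F^2=O(1/t)$.

The rows of $W^*O$ are independent $\mathcal N(0,\Sigma_c)$ vectors, so
$$\mathbb E\|Y_*^\top Y_*-\Sigma_c\|_F^2=\big((\operatorname{tr}\Sigma_c)^2+\operatorname{tr}\Sigma_c^2\big)/p.$$
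Since $f(\Sigma_c)=\Theta_*$ and $\operatorname{Lip}(f)=\underline s^{-2}$, the triangle inequality gives the upper bound.

For the lower bound, reveal $W^*$ to the estimator. Take $m^*=0$ and
$$\Theta_*=\frac1{2\underline s}\Big(I+\frac Z{8\sqrt p}\Big),\qquad \Sigma=O\Theta_*^{-1}O^\top+\frac{\mathbf 1\mathbf 1^\top}q,$$
where $Z$ ranges over symmetric sign matrices of order $q-1$. For $p\ge q^2$, the spectral condition holds.

Flipping one of the $q(q-1)/2$ free signs changes an entry of $\Theta_*$ by $1/(8\underline s\sqrt p)$. The two laws of $W^*$ have Kullback–Leibler divergence at most $4/49$, and hence total variation distance below $1/4$. Any test for that sign thus errs with average probability at least $3/8$. Summing the resulting squared errors over the signs, as in Assouad's lemma [20], gives the claim. ∎

### E. Proof of Theorem 4

Apply Theorem 2 with rates tending to $R$ from above, and use the right-continuity of $\mathcal U$. This gives the lower bounds, including at $R=0$, where $\Gamma=0$.

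Theorem 1 gives $\mathcal U^\star(R)\le\mathcal U(R)$. For the other upper bound, run the scheme of rate $R+\Gamma$ on a fraction $R/(R+\Gamma)$ of the ticks. Theorem 3 applies to both schemes. ∎
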